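# A Complexity Dichotomy for Adversarial Causal Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In Adversarial Causal Bayesian Optimization (ACBO), an agent and an adversary intervene on a causal model with a known graph and unknown mechanisms. The graph can reduce regret exponentially, but the existing no-regret algorithm visits every joint intervention in every round. For variables with a bounded number of values, we determine exactly when this can be avoided. Two numbers decide the matter. The *separation number* $\kappa$ counts the variables needed to screen the agent off from the adversary. The *linkage number* $\lambda$ measures how strongly the agent's own targets are interconnected. If both are bounded, we obtain square-root regret in polynomial time, whatever the depth or treewidth of the graph. If either is unbounded on a class of graphs, no polynomial-time algorithm attains any polynomial regret rate on that class, even with known mechanisms. This lower bound assumes the randomized Exponential Time Hypothesis and at least eight values per variable. For bounded $\lambda$, the optimal exponent of the running time is $\Theta(\kappa)$, graph by graph. Without an adversary, the result classifies causal bandits with soft interventions.

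## 1 Introduction

A causal graph can save an experimenter exponentially many experiments. When can it also save exponentially much computation?

Sussex et al. (2024) introduced ACBO to model optimization under external influences such as weather, demand or competing agents. Their algorithm, CBO-MW, learns one model per node and runs multiplicative weights on optimistic reward estimates. With $m$ action variables of $K$ levels each, it computes $K^m$ estimates per round. Their distributed variant is fast, but it requires monotone submodular rewards and guarantees only a fraction of the best reward. This leaves open which systems admit an algorithm that is both fast and no-regret.

Sparsity is not the answer. Consider a chain in which the two players each control half of the nodes. We show that the problem is tractable if the adversary has the first half, and intractable if the players alternate. Conversely, some graphs of arbitrarily large treewidth are tractable. What matters is where the interventions enter.

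In this work we classify all graphs and all placements of the two players, for variables with a bounded number of values. On the positive side, we prune the $K^m$ interventions to a short list that represents all of them against every adversary action. On the negative side, we show that whenever our two graph parameters are large, a hard problem can be embedded in the graph. The upper and lower bounds match, up to a constant factor in the exponent, in their dependence on the adversary. We also extend the algorithm to rewards that add over several nodes.

## 2 Background and Problem Statement

**Structural causal models.** We are given a DAG on topologically ordered nodes $V=\{1,\dots,m\}$. Each variable $X_i$ takes one of $q\ge2$ values and has parents $\mathrm{pa}_i$, whose values we write as $z_i$. The reward is $y(X_m)\in[0,1]$ for a known function $y$. A node counts as its own ancestor, and we discard nodes that are not ancestors of $m$.

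Sussex et al. (2024) use real-valued variables with additive noise. We use finite-valued variables with arbitrary, unknown, independent noise. Theorem 2(c) shows that without a bound on $q$, no graph allows a substantial improvement over enumeration.

**Interventions.** The agent acts on a set $I\subseteq V$ of *targets*, and the adversary acts on $J\subseteq V$. These sets may overlap. The DAG together with $I$ and $J$ is a *diagram* $\mathcal G$. Node $i$ has finite action sets $\mathcal A_i$ and $\mathcal A_i'$, which are singletons for $i\notin I$ and $i\notin J$, respectively. It is generated by an unknown mechanism
$$X_i\sim p_i(\cdot\mid s_i),\qquad s_i=(z_i,a_i,a_i').$$
Let $\mathcal A=\prod_i\mathcal A_i$ and $K=\max_i|\mathcal A_i|$. The action sets are part of the input and may be large, as when a dose is finely discretized.

**Problem statement.** In round $t$, the players simultaneously choose $a_t$ and $a_t'$, both with access to the history. The agent then observes $a_t'$ and all variables. Writing $r(a,a')$ for the expected reward, its regret is
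$$R(T)=\max_{a\in\mathcal A}\sum_{t=1}^T r(a,a_t')-\sum_{t=1}^T r(a_t,a_t').$$

**Regularity assumptions.** For each value $x$, the function $p_i(x\mid\cdot)$ has norm at most $\mathcal B$ in the RKHS of a known kernel with $k_i(s,s)\le1$. The agent knows a bound $\gamma\ge1$ on the information gain $\frac12\log\det(\mathbf I+\mathbf K)$ of any $T$ inputs at any node.

This includes *tabular* models, whose mechanisms are arbitrary. If the tables have $n=\sum_iq^{|\mathrm{pa}_i|}|\mathcal A_i||\mathcal A_i'|$ rows, the kernel $\mathbf 1\{s=s'\}$ allows $\mathcal B=\sqrt n$ and $\gamma=n\log(2+T)$.

**Performance metric.** To account for both rounds and computation, we give a learner an accuracy $\varepsilon$. It chooses a horizon $T$ and must ensure $\mathbb E R(T)\le\varepsilon T$. Its *cost* is its total running time. Any polynomial-time algorithm with regret $\mathrm{poly}(n)T^{1-\rho}$, for a fixed $\rho>0$, has cost $\mathrm{poly}(n,1/\varepsilon)$.

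The *exponent* $e_q(\mathcal G)$ is the infimum of those $e$ for which some learner has cost $O((n/\varepsilon)^e)$ on all tabular models on $\mathcal G$. The learner and the hidden constant may depend arbitrarily on $\mathcal G$ and $q$.

**Separation.** The *family* of $i$ is $\mathrm{fa}_i=\{i\}\cup\mathrm{pa}_i$. The *moral graph* $M$ joins two nodes when they share a family. The adversary's *blanket* is $\partial J=\bigcup_{j\in J}\mathrm{fa}_j$.

Paths are taken in $M$ and may consist of one node. Disjoint paths share no node. A set $S$ *separates* two sets if it meets every path between them, and it may overlap either set. Up to conditioning on the reward node, this is d-separation. By Menger's theorem, the minimum size of a separator equals the maximum number of disjoint paths.

## 3 Related Work

**Causal Bayesian optimization.** Causal bandits (Lattimore et al., 2016) and CBO (Aglietti et al., 2020) use a graph to share information among interventions. Regret bounds for nonlinear mechanisms appear in Sussex et al. (2023) and Yan et al. (2024). Yan and Tajer (2024) give a scalable method for stationary linear models. Iwazaki (2026) and Zhang et al. (2026) obtain nearly optimal regret for adversarial kernel bandits without a graph. The survey of Huang et al. (2026) lists scalability among the open problems of CBO. To our knowledge, no characterization of the tractable diagrams was known, with or without an adversary.

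**Complexity of structured decision problems.** Adversarial transitions can make online learning computationally hard (Abbasi-Yadkori et al., 2013; Liu et al., 2022). Those reductions choose their own structure, whereas ours must work in any given diagram.

The closest algorithms are the approximation schemes of de Campos (2011) and Mauá et al. (2012), from which we take the idea of discarding nearly equal partial solutions. They assume known mechanisms, bounded treewidth and no adversary.

Our classification is modeled on the treewidth theorems for constraint satisfaction (Grohe, 2007; Marx, 2010) and inference (Chandrasekaran et al., 2008). A reduction from Marx's theorem would give an exponent of order $\kappa/\log\kappa$. Lemma 5 removes the logarithm.

## 4 Method

### 4.1 Calibrated models

For each node $i$ and value $x$, we regress the observed indicators $\mathbf 1\{x_{i,t}=x\}$ on the inputs $s_{i,t}$, using a GP with kernel $k_i$ and unit regularizer. Let $\mu_{i,x}$ and $\sigma_i^2$ be the posterior mean and variance. Set
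$$\beta=\mathcal B+\sqrt{\gamma+\log(4mq/\delta)},\qquad \ell_i(x\mid s)=\max\{0,\mu_{i,x}(s)-\beta\sigma_i(s)\}.$$
If $\sum_x\ell_i(x\mid s)>1$, we rescale so that the sum is one. Our optimistic reward is
$$\mathrm{UCB}(a,a')=1-Q(a,a'),\qquad Q(a,a')=\sum_{x}(1-y(x_m))\prod_{i}\ell_i(x_i\mid z_i,a_i,a_i').$$
Thus all unexplained probability is credited with the maximal reward, as with the optimistic transitions of Jin et al. (2023).

Absorb the factor $1-y$ into $\ell_m$. Then $Q$ is the survival probability of a forward simulation that draws each node from $\ell_i$ and dies with the missing mass. It can be estimated by sampling on any graph.

### 4.2 The pruned CBO-MW algorithm

The algorithm runs in epochs, with learning rate $\tau=\sqrt{32m\gamma\log|\mathcal A|/T}$.

> **Algorithm 1 (Pruned CBO-MW).**
> 1. Freeze the current models $\ell_i$. Obtain a list $\mathcal L\subseteq\mathcal A$ from the pruning oracle, and give its members equal weights.
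> 2. In round $t$, draw $a_t\in\mathcal L$ in proportion to the weights, and observe $a_t'$ and $x_t$.
> 3. For each $a\in\mathcal L$, compute by simulation an estimate $\hat y_a\in[0,1]$ within $1/T$ of $\mathrm{UCB}(a,a_t')$. Multiply the weight of $a$ by $e^{\tau\hat y_a}$.
> 4. If $\det(\mathbf I+\mathbf K_i)$ has more than doubled during the epoch for some node $i$, go to step 1. Otherwise go to step 2.

Here $\mathbf K_i$ is the kernel matrix of all inputs seen at node $i$. The doubling rule is due to Abbasi-Yadkori et al. (2011).

### 4.3 Pruning oracle

A *schedule of width $\omega$* partitions $I$ into *blocks* and recursively splits each block in two, down to singletons. The sets that arise, including the blocks, are *clusters*. Each cluster $C$ must come with a set $S$ of at most $\omega$ nodes that separates $C$ from $(I\setminus C)\cup\partial J$.

Given such a pair, let $L$ be the set of nodes reachable from $C\setminus S$ in $M-S$, and let $F=\{i:\mathrm{fa}_i\cap L\ne\emptyset\}$. The *signature* of an intervention is the vector
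$$\phi(x_S)=\sum_{x_L}\prod_{i\in F}\ell_i(x_i\mid z_i,a_i,a_i'),$$
which has $q^{|S|}$ entries. Lemma 4 shows that it depends only on the agent's actions on $C\cup S$, and that it captures the whole effect of the actions on $C\setminus S$.

> **Algorithm 2 (Pruning oracle).** Let $\eta=1/(3mq^\omega T)$, and let $\mathcal L_{\{i\}}=\mathcal A_i$. Process each larger cluster $C=C_1\cup C_2$ after its two parts. For every assignment $g$ of actions to $S\cap I$:
> 1. Take the candidates in $\mathcal L_{C_1}\times\mathcal L_{C_2}$ that agree with $g$ on $C\cap S$.
> 2. Estimate their signatures under $g$, to within $\eta$ in each entry.
> 3. From each occupied cell of a grid of side $\eta$, add one candidate to $\mathcal L_C$.
>
> Return the product of the lists of the blocks.

## 5 Analysis

Our results depend on two properties of a diagram.

- The **separation number** $\kappa$ is the minimum size of a set separating $I$ from $\partial J$.
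- A set $W$ is *well-linked* if any disjoint $U,U'\subseteq W$ are joined by $\min(|U|,|U'|)$ disjoint paths. The **linkage number** $\lambda$ is the largest size of a well-linked subset of $I$.

Only $\kappa$ depends on the adversary, and $\kappa=0$ when $J=\emptyset$. All proofs are in the appendix.

**Theorem 1.** *Let $T\ge2$ and $\delta\in(0,1/2)$. On every diagram and against every adversary, Algorithm 1 satisfies, with probability at least $1-\delta$,*
$$R(T)=O\Big(\sqrt{m\gamma T\log|\mathcal A|}+qm\beta\sqrt{T(\gamma+\log(1/\delta))}\Big).$$
*Its running time, including the construction of a schedule, is at most*
$$(mKT)^{(\kappa+1)\,q^{O(\lambda+1)}}\log(2/\delta).$$

We count arithmetic operations and kernel evaluations. For tabular models, $\mu_{i,x}$ and $\sigma_i^2$ are ratios of counts, and inverse-polynomial precision suffices.

For the converse we assume the randomized Exponential Time Hypothesis (rETH): for some $c>0$, no bounded-error algorithm decides 3-SAT on $v$ variables in time $O(2^{cv})$.

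**Theorem 2.** *Assume rETH. There are constants $c>0$ and $k_0$, and a function $f(\lambda)\to\infty$, such that every diagram satisfies the following.*

*(a) If $q\ge4$ and $\kappa\ge k_0$, then $e_q(\mathcal G)\ge c\kappa$.*

*(b) If $q\ge8$, then $e_q(\mathcal G)\ge f(\lambda)$.*

*(c) If $q\ge2^{|I|+1}$ and $|I|\ge k_0$, then $e_q(\mathcal G)\ge c|I|$.*

*These bounds hold even if the learner is given the mechanisms and the adversary is i.i.d. Parts (b) and (c) need no adversary.*

Together these give our main result.

**Theorem 3 (Dichotomy).** *Assume rETH, fix $q\ge8$, and let $\mathcal C$ be any class of diagrams. For tabular models, the following are equivalent.*

1. *Both $\kappa$ and $\lambda$ are bounded on $\mathcal C$.*
2. *One algorithm has running time $\mathrm{poly}(n,T)$ and expected regret $\mathrm{poly}(n,\log T)\sqrt T$ on all of $\mathcal C$.*
3. *The exponents $e_q(\mathcal G)$ are bounded on $\mathcal C$.*

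*Moreover, if $\lambda$ is bounded on $\mathcal C$, then $e_q(\mathcal G)=\Theta(\kappa)$ uniformly over the diagrams in $\mathcal C$ with $\kappa\ge k_0$.*

Taking $J=\emptyset$ shows that stationary problems are tractable exactly when $\lambda$ is bounded. On any such class, adding an adversary raises the exponent to order $\kappa$.

**Examples.** A chain has $\lambda\le3$. If the adversary controls its first half and the agent its second half, then $\kappa=1$. If the agent controls the odd nodes and the adversary the even nodes, then $\kappa\ge\lfloor m/2\rfloor$.

In the first case, we may replace each edge by an arbitrary unmanipulated network with one input and one output. Both parameters stay bounded, although the treewidth can be arbitrarily large. In the other direction, balanced separators give $\lambda\le3(\mathrm{tw}(M)+1)$. Thus $\kappa$ alone decides tractability at bounded treewidth.

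**Comparison with CBO-MW.** Sussex et al. (2024) illustrate their statistical gain on a binary tree in which both players act on every leaf. There $\kappa=|I|$, so the exponent of enumeration is optimal up to a constant factor in our model.

That tree is also intractable in their real-valued model, by the familiar parity construction. Let the leaves output $a_ia_i'\in\{0,1\}$, let the inner nodes compute XOR, and set the noise to zero. Each mechanism is prescribed at four points, so it has a squared exponential interpolant of bounded norm. If the adversary plays the indicator of a random edge of a graph on the leaves, the expected reward is the Max-Cut objective.

## 6 Additive Rewards and Budgets

In the shared mobility experiment of Sussex et al. (2024), the reward is a sum over regions. Knowing this helps, because the players may then meet in many places, provided that few of them affect any one term.

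Let the reward be $|\mathcal Y|^{-1}\sum_{v\in\mathcal Y}y_v(X_v)$, with $\mathcal Y\subseteq V$ and $y_v\in[0,1]$. We keep the ancestors of $\mathcal Y$ and define $\lambda$ as before. Let $\bar\kappa$ be the largest separation number among the subdiagrams formed by the ancestors of a single $v\in\mathcal Y$.

**Theorem 4.** *For bounded $q$, $\lambda$ and $\bar\kappa$, there is a polynomial-time algorithm with regret $\mathrm{poly}(m,K,\mathcal B,\gamma,\log(1/\delta))\sqrt T$ with probability at least $1-\delta$. Under rETH, for fixed $q\ge4$, no class with unbounded $\bar\kappa$ admits a learner of polynomial cost.*

Both of our algorithms accept a budget constraint $\sum_ic_i(a_i)\le c_0$. Keep the cheapest candidate in each cell, and discard infeasible interventions from the final list. The proofs are unchanged, since replacing a candidate never increases its expense. Hence a sum over regions of bounded size under a shared budget can be optimized with vanishing average regret, without submodularity or an approximation factor.

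## 7 Conclusion

For a fixed alphabet of at least eight values, and under rETH, efficient no-regret learning in ACBO is possible exactly when the separation and linkage numbers are bounded. The separation number gives the computational price of the adversary up to a constant factor in the exponent.

Several questions remain. Our bounds on the exponent do not match as functions of $\lambda$. The general lower bounds use large action sets and small reward gaps, and they do not cover binary variables. For additive rewards, we have classified only the classes with bounded $\lambda$.

# Appendix

## A Proof of Theorem 1

### A.1 Optimism

**Lemma 1.** *With probability at least $1-\delta/4$, in every epoch and for all $a,a'$,*
$$0\le \mathrm{UCB}(a,a')-r(a,a')\le2q\beta\,\mathbb E_{a,a'}\sum_i\sigma_i(s_i),$$
*where the expectation is under the true model.*

*Proof.* We use the following bound (Abbasi-Yadkori, 2012, Theorem 3.11). For a function of norm at most $\mathcal B$, predictable inputs and conditionally $\frac12$-sub-Gaussian noise, with probability $1-\delta'$ the regression error at every $s$ and every time up to $T$ is at most
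$$\Big(\mathcal B+\tfrac12\sqrt{2\gamma+2\log(1/\delta')}\Big)\sigma(s).$$
It applies when the nodes of each round are revealed in topological order. Take $\delta'=\delta/(4mq)$ and a union bound over $(i,x)$. Then $0\le p_i-\ell_i\le2\beta\sigma_i$, and no rescaling occurs.

Keeping the factor $1-y$ explicit, we have
$$\mathrm{UCB}-r=\sum_x(1-y(x_m))\Big(\prod_ip_i-\prod_i\ell_i\Big)\ge0.$$
For the upper bound, drop $1-y$ and write the difference of products as
$$\sum_i\Big(\prod_{j<i}p_j\Big)(p_i-\ell_i)\Big(\prod_{j>i}\ell_j\Big).$$
In term $i$, summing over $x_m,\dots,x_{i+1}$ gives at most one. Summing over $x_i$ then gives at most $2q\beta\sigma_i(s_i)$. ∎

### A.2 Finding a schedule

For $C\subseteq I$, let $\mathrm{cut}(C)$ be the minimum size of a set separating $C$ from $I\setminus C$. Equivalently, it is the minimum of $|P\cap P'|$ over covers $V=P\cup P'$ with $C\subseteq P$, $I\setminus C\subseteq P'$, and no edge between $P\setminus P'$ and $P'\setminus P$.

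This function is symmetric. It is also submodular: from two such covers, form $(P_1\cap P_2,P_1'\cup P_2')$ and $(P_1\cup P_2,P_1'\cap P_2')$, which have the same total overlap. The next argument is that of Oum and Seymour (2006).

**Lemma 2.** *Let $w=\lambda+1$. In time $3^w\mathrm{poly}(m)$, one can recursively split $I$ in two, down to singletons, so that every cluster has $\mathrm{cut}(C)\le w$.*

*Proof.* We have $\mathrm{cut}(I)=0$. Let $|C|\ge2$ and $\mathrm{cut}(C)\le w$. If the inequality is strict, split off any one element. That element has cut at most one, and the remainder has cut at most $\mathrm{cut}(C)+1$.

Otherwise there are $w$ disjoint paths from $C$ to $I\setminus C$. Their ends in $I\setminus C$ are not well-linked, since $w>\lambda$. So there are disjoint subsets $U,U'$ of these ends and a separator $S$ between them with $|S|<\min(|U|,|U'|)$.

Let $Z$ consist of $U$ and all targets reachable from $U\setminus S$ in $M-S$. Then $Z\cap U'=\emptyset$ and $\mathrm{cut}(Z)\le|S|$. The paths ending in $U'$ show that $\mathrm{cut}(C\cup Z)\ge|U'|$. By submodularity,
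$$\mathrm{cut}(C\cap Z)\le w+|S|-|U'|<w.$$
Using $I\setminus Z$ and $U$ in the same way gives $\mathrm{cut}(C\setminus Z)<w$. Neither part can equal $C$, so this is a proper split.

Finding $U,U'$ takes at most $3^w$ flow computations. If $\lambda$ is unknown, try $w=1,2,\dots$ until the construction succeeds. ∎

**Lemma 3.** *Within the same time bound, one can find a schedule of width $4w$ with at most $3\kappa+1$ blocks.*

*Proof.* Take $\kappa$ disjoint paths $P_1,\dots,P_\kappa$ from $I$ to $\partial J$, and *mark* their starting nodes. A minimum separator $S^*$ between $I$ and $\partial J$ consists of one node from each path.

We claim that if $C\subseteq I$ has no marked node, then $2\,\mathrm{cut}(C)$ nodes suffice to separate it from $(I\setminus C)\cup\partial J$. Let $S$ attain $\mathrm{cut}(C)$. Let $S'$ be the nodes of $S^*$ on those $P_j$ that meet $S$, so that $|S'|\le|S|$.

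Suppose a path from $C$ to $\partial J$ avoids $S\cup S'$. It meets $S^*$ on some $P_j$, and this $P_j$ avoids $S$. The two paths then connect $C$ to a marked target outside $C$ while avoiding $S$. This contradiction proves the claim.

If $\kappa=0$, the splitting in Lemma 2 is therefore a schedule with one block. Otherwise, group its clusters by the set of marked nodes they contain. The nonempty sets of marks form a laminar family, so there are at most $2\kappa-1$ of them. Each corresponding group is a chain $C_0\subset\dots\subset C_h$ in which every $C_j\setminus C_{j-1}$ is a cluster without marks.

Make $C_h\setminus C_0$ a block if it is nonempty. For $j\ge2$, split $C_j\setminus C_0$ into $C_{j-1}\setminus C_0$ and $C_j\setminus C_{j-1}$. Split the clusters without marks as before. Every resulting cluster is unmarked and has cut at most $2w$, because
$$\mathrm{cut}(C_j\setminus C_0)\le\mathrm{cut}(C_j)+\mathrm{cut}(C_0).$$
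The claim supplies separators of size at most $4w$.

These blocks partition the unmarked targets. Finally, make each marked target a block, with itself as separator. ∎

### A.3 Correctness of pruning

**Lemma 4.** *If all estimates in Algorithm 2 are accurate, then for every $a\in\mathcal A$ there is $\tilde a\in\mathcal L$ with*
$$\sup_{a'}|Q(a,a')-Q(\tilde a,a')|\le1/T.$$
*Every cluster has $|\mathcal L_C|\le K^\omega(2/\eta)^{q^\omega}$.*

*Proof.* Fix a cluster $C$ with its sets $S,L,F$. By separation, $L\cap I=C\setminus S$ and $L\cap\partial J=\emptyset$. Families are cliques, so every $i\in F$ has $\mathrm{fa}_i\subseteq L\cup S$ and $i\notin J$. Thus $\phi$ depends only on the agent's actions on $C\cup S$.

Factors outside $F$ involve no variable of $L$ and no action on $C\setminus S$. Therefore
$$Q(a,a')=\sum_{x_S}\phi(x_S)\psi(x_S),\qquad \psi(x_S)=\sum_{x_{V\setminus(L\cup S)}}\prod_{i\notin F}\ell_i,\tag{1}$$
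where $\psi$ does not depend on the actions on $C\setminus S$.

Each $\phi(x_S)$ is a survival probability. Clamp $x_S$ and visit $F$ in topological order. At $i\in L$, draw $x_i$ from $\ell_i$, dying with the missing mass. At $i\in S$, survive with probability $\ell_i(x_i\mid s_i)$. The same description applies to $\psi$. Both vectors therefore have entries in $[0,1]$ that can be estimated by simulation.

Now start with any $a$ and visit the non-singleton clusters in the order of the algorithm. On reaching $C$, the current restriction $a_C$ is a candidate, by induction. Replace it by the candidate retained from its cell under $g=a_{S\cap I}$.

This leaves the actions on $S$ unchanged, and hence also $\psi$. It changes each entry of $\phi$ by at most $3\eta$. By (1), $Q$ changes by at most $3\eta q^\omega=1/(mT)$, for every $a'$. There are fewer than $m$ replacements, and the result belongs to $\mathcal L$.

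The size bound counts the assignments $g$ and the cells. ∎

### A.4 Running time and regret

By Lemmas 3 and 4, with $\omega=4(\lambda+1)$,
$$|\mathcal L|\le\big(K^\omega(6mq^\omega T)^{q^\omega}\big)^{3\kappa+1}.$$
The total number of estimates is at most $N_{\rm est}=(mKT)^{(\kappa+1)q^{O(\lambda+1)}}$. By Hoeffding's inequality, $O(\eta^{-2}\log(N_{\rm est}/\delta))$ simulations per estimate make all of them accurate with probability $1-\delta/4$. One simulation takes $\mathrm{poly}(m,q,T)$ operations. This proves the time bound.

Let $\sigma_{i,t}^2$ be the posterior variance after round $t$. An observation at $s$ multiplies $\det(\mathbf I+\mathbf K_i)$ by $1+\sigma_{i,t-1}^2(s)$. By the variance update and Cauchy–Schwarz, it divides the variance at any point by at most that factor.

Consequently, there are at most $1+2m\gamma/\log2\le4m\gamma$ epochs. Also, the frozen variance $\bar\sigma_{i,t}^2$ used in round $t$ is at most $2\sigma_{i,t-1}^2$. Since $u\le\log_2(1+u)$ on $[0,1]$,
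$$\sum_t\bar\sigma_{i,t}^2(s_{i,t})\le6\gamma.\tag{2}$$

Let $\pi_t$ be the sampling distribution, and let $U_t(a)=\mathrm{UCB}(a,a_t')$ for the models in use at time $t$. In an epoch of length $T'$, multiplicative weights has regret at most $\tau^{-1}\log|\mathcal A|+\tau T'/8$ for the estimated payoffs, against every member of the list. Apply this in each epoch to the representative of $a$ from Lemma 4. For every $a\in\mathcal A$,
$$\sum_tU_t(a)-\sum_t\langle\pi_t,U_t\rangle\le3+\frac{4m\gamma\log|\mathcal A|}{\tau}+\frac{\tau T}8=3+\sqrt{2m\gamma T\log|\mathcal A|}.\tag{3}$$

The adversary does not see $a_t$, so $\langle\pi_t,U_t\rangle-U_t(a_t)$ is a bounded martingale difference. With probability $1-\delta/4$, its sum is at most $\sqrt{T\log(4/\delta)}$. A second use of Azuma's inequality, together with (2), gives with probability $1-\delta/4$
$$\sum_t\mathbb E_{a_t,a_t'}\sum_i\bar\sigma_{i,t}(s_i)\le m\sqrt{6\gamma T}+m\sqrt{T\log(4/\delta)}.$$
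Use the lower bound of Lemma 1 for the comparator and its upper bound for the played actions. Adding these estimates proves Theorem 1. ∎

## B Proofs of Theorems 2 and 3

### B.1 A hard system of equations

An instance of $\mathrm{LIN}_k$ consists of nonempty sets $D_1,\dots,D_k\subseteq\{0,\dots,N\}$ and an integer matrix $H$. The matrix has $k$ columns, at most $k$ rows, and entries of absolute value at most $N$. The question is whether $Hx=0$ for some $x\in\prod_iD_i$.

**Lemma 5.** *Under rETH there is $c_1>0$ such that, for every sufficiently large fixed $k$, $\mathrm{LIN}_k$ has no bounded-error algorithm with running time $O(N^{c_1k})$.*

We route messages among all pairs of groups using only a linear number of variables, by means of a Fourier transform. Harvey and van der Hoeven (2025) also use Fourier transforms to permute data.

*Proof.* Under rETH there is $c_0>0$ such that 3-coloring graphs with $v$ vertices and maximum degree four has no bounded-error $O(2^{c_0v})$ algorithm. This follows from the deterministic reductions of Impagliazzo et al. (2001) and Cygan et al. (2017).

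Let $h=\lfloor k/6\rfloor\ge2$. Fix a prime $p\equiv1\pmod h$ and an element $\zeta\in\mathbb F_p$ of order $h$.

*Messages.* Assign the vertices at random to groups indexed by $\mathbb Z_h$. For large $v$, with probability at least $0.99$, each group has at most $2v/h$ vertices and any two groups are joined by at most $5v/h^2$ edges. This follows from Chebyshev's inequality, since the means are at most $v/h$ and $4v/h^2$, and the variances are $O(v)$.

For $j\ne0$, group $i$ sends to group $i+j$ the colors of its endpoints of the edges between them. This message $u_{i,j}$ fits into
$$b=\Big\lceil\frac{5v}{h^2\lfloor\log_3p\rfloor}\Big\rceil$$
elements of $\mathbb F_p$. Let $u'_{i,j}$ be the message that group $i$ claims to receive from group $i-j$. Write $u_i=(u_{i,j})_j$ and $u_i'=(u'_{i,j})_j$. The graph is 3-colorable exactly when these vectors can be chosen so that:

(i) for each $i$, some proper coloring of group $i$ sends $u_i$ and is compatible with the colors encoded by $u_i'$;

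(ii) $u'_{i+j,j}=u_{i,j}$ for all $i$ and $j\ne0$.

The Fourier transform over $\mathbb F_p$ is invertible, so (ii) is equivalent to
$$\sum_i\zeta^{gi}u'_{i,j}=\zeta^{gj}\sum_i\zeta^{gi}u_{i,j}\qquad\text{for all }g\in\mathbb Z_h,\ j\ne0.\tag{4}$$

*Packing.* Represent field elements by $0,\dots,p-1$. Let $x_i$ and $x_i'$ be the integers whose base-$p^3$ digits are the entries of $u_i$ and $u_i'$. Introduce integers $\hat x_g,\hat x_g'$ by the linear equations
$$\hat x_g=\sum_i(\zeta^{gi}\bmod p)\,x_i,\qquad \hat x_g'=\sum_i(\zeta^{gi}\bmod p)\,x_i'.$$
No carries occur, because $hp^2<p^3$. The sums in (4) can therefore be read from the digits of $\hat x_g$ and $\hat x_g'$, modulo $p$.

Thus (4) is one binary relation on $(\hat x_g,\hat x_g')$ for each $g$. Likewise, (i) is one binary relation on $(x_i,x_i')$ for each $i$, in which we include the requirement that all digits are below $p$.

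Give these $4h$ variables the domain $\{0,\dots,N_0-1\}$, where $N_0=p^{3hb}$. To impose a relation on a pair $(x,x')$, add a variable $x''$ and the equation $x''=N_0x+x'$. The domain of $x''$ consists of the codes of the allowed pairs. If a domain is empty, the answer is no.

We obtain $6h$ variables and $4h$ equations, with $N=N_0^2$. Pad to $k$ variables using the domain $\{0\}$.

*Size.* The ratio $\log p/\lfloor\log_3p\rfloor$ is bounded by an absolute constant. Hence both $N$ and the construction time are $O_k(2^{Cv/k})$ for an absolute constant $C$. An $O(N^{c_1k})$ algorithm would decide colorability in time $O_k(2^{Cv/k}+2^{Cc_1v})$. This is impossible when $c_1<c_0/C$ and $k>C/c_0$. ∎

### B.2 Junctions

A *$k$-junction of load $d$* is a collection $B_1,\dots,B_k$ of connected sets in $M$ with three properties:

- There are distinct targets $t_i\in B_i\cap I$.
- Every node belongs to at most $d$ of the sets.
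- Any two sets either intersect or both meet $\partial J$.

**Lemma 6.** *Every diagram has a $\kappa$-junction of load one and an $|I|$-junction of load $|I|$. For each $k$, every diagram with sufficiently large $\lambda$ has a $k$-junction of load two. In the last two cases the sets intersect pairwise.*

*Proof.* For the first claim, take $\kappa$ disjoint paths from $I$ to $\partial J$. For the second, take $B_i=V$, which is connected because every node is an ancestor of $m$.

For the third, we adapt the argument of Reed and Wood (2012) so that each set contains a target. Let $W\subseteq I$ be well-linked with $|W|=3kh$, where $h$ is large in terms of $k$.

Take a depth-first spanning tree of $M$. Let $P$ be the path from its root to the deepest node whose subtree contains more than half of $W$. A depth-first tree has no cross edges, so each component of $M-P$ contains at most half of $W$.

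Suppose $S$ separates $W$ from $P$. Each component of $M-S$ that meets $W$ avoids $P$, and so contains at most half of $W$. Partition $W$ by these components, making the members of $W\cap S$ singletons. Parts of size at most $|W|/2$ can be grouped into two sides of size at least $|W|/3$ each. Since $S$ separates the sides, well-linkedness gives $|S|\ge kh$.

There are therefore $kh$ disjoint paths from $W$ to $P$, each meeting $P$ only at its end. Divide $P$ into $k$ segments, each receiving $h$ of these paths. This gives disjoint connected sets $\Gamma_1,\dots,\Gamma_k$ with subsets $W_i\subseteq\Gamma_i\cap W$ of size $h$. For $i<j$, choose a collection $\mathcal P_{ij}$ of $h$ disjoint paths from $W_i$ to $W_j$.

Suppose that two different collections contain paths $P_1,\dots,P_k$ and $P_1',\dots,P_k'$, respectively, such that every $P_i$ meets every $P_j'$. Then the sets $B_i=P_i\cup P_i'$ form the required junction, with $t_i$ the start of $P_i$.

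Otherwise, the bipartite intersection graph of any two collections contains no $K_{k,k}$. By the Kővári–Sós–Turán theorem, it has $O_k(h^{2-1/k})$ edges. Choose a path $P_{ij}\in\mathcal P_{ij}$ uniformly and independently for each pair. The probability that some two chosen paths meet is $O_k(h^{-1/k})$, which is below one for large $h$. Fix a disjoint choice and set
$$B_i=\Gamma_i\cup\bigcup_{j>i}P_{ij}.$$
These sets are connected, intersect pairwise and have load two. Choose any $t_i\in W_i$. ∎

### B.3 Embedding the equations

**Lemma 7.** *Assume rETH. If $\mathcal G$ has a $k$-junction of load $d$, with $k$ sufficiently large and $q\ge2^{d+1}$, then $e_q(\mathcal G)\ge c_1k/13$. This holds with known mechanisms and an i.i.d. adversary. No adversary is needed if the sets intersect pairwise.*

*Proof.* Fix an instance of $\mathrm{LIN}_k$. Constants below may depend on $\mathcal G$ and $q$, but not on the instance. Put $G=H^\top H/(2kN^2)$ and $\chi_i=x_i/N$. Then $|G_{ij}|\le1/2$, and
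$$\Phi(x)=\chi^\top G\chi=\frac{\|Hx\|^2}{2kN^4}$$
is zero at solutions and at least $1/(2kN^4)$ elsewhere. The agent's action at $t_i$ is $x_i\in D_i$. Its other action sets are singletons.

*A reward that multiplies local factors.* Each node draws one fresh uniform bit for every $B_i$ containing it. It also *accepts*, using fresh randomness, with a probability determined by its own actions and the bits in its family.

For each node other than $m$, select one outgoing edge. These edges form a tree directed toward $m$. Each node stores its bits and a flag. The flag is one exactly when the node accepts and all its tree predecessors have flag one. This uses at most $2^{d+1}$ values.

The reward is the flag of $m$. Given the bits and actions, its expectation is the product of all acceptance probabilities. We may thus realize any product of $[0,1]$-valued factors, each involving only the bits of one family and the actions of that family's node.

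*The factors.* For each edge of a spanning tree of $M[B_i]$, include the indicator that the two bits belonging to $B_i$ agree. Only configurations with one common bit $b_i$ on each $B_i$ now contribute.

For a parameter $\rho\in(0,1/2]$, include at $t_i$ the factor $\theta_i(b_i)$, where
$$\theta_i(1)=\rho\chi_i,\qquad\theta_i(0)=1-\rho\chi_i-\rho^2G_{ii}\chi_i^2.$$
Let $g_{ij}(b)=1-2G_{ij}b_ib_j\in[0,2]$. For each intersecting pair $i<j$, include $g_{ij}(b)/2$ at one common node.

The adversary supplies the remaining pairs, if there are any. It draws $b^*\in\{0,1\}^k$ uniformly, and then a coin whose success probability is the product of $g_{ij}(b^*)/2$ over those pairs. It plays $b^*$ and the coin at every node of $J$. Each such node includes the indicator that the coin succeeded and that every bit in its family equals the corresponding entry of $b^*$.

Both sets of a remaining pair meet $\partial J$, so both of their bits are tested. Averaging over the adversary therefore gives a fixed power of two times the product of the missing factors $g_{ij}(b)$.

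*The gap.* The mean reward is $\bar r(x)=c_{\mathcal G}Z(x)$, where $c_{\mathcal G}>0$ and
$$Z(x)=\sum_{b\in\{0,1\}^k}\prod_i\theta_i(b_i)\prod_{i<j}g_{ij}(b).$$
If every $g_{ij}$ were one, this sum would be $\prod_i(1-\rho^2G_{ii}\chi_i^2)$. The correction vanishes when $b$ has at most one nonzero entry. It is $-2\rho^2G_{ij}\chi_i\chi_j+O(\rho^3)$ when the support of $b$ is $\{i,j\}$, and it is $O(\rho^3)$ otherwise. Uniformly in $x$,
$$Z(x)=1-\rho^2\Phi(x)+O(\rho^3).$$

Take $\rho=c'N^{-4}$ for a sufficiently small rational constant $c'>0$. Then every solution has mean reward exceeding that of every non-solution by at least $\nu=c''N^{-12}$, for a constant $c''>0$.

*The reduction.* Run the learner with $\varepsilon=\nu/10$, drawing the adversary's actions independently in each round. Answer yes exactly when the learner plays a solution. There are no false positives.

If a solution exists, a maximizer $x^*$ of $\bar r$ is a solution. Hence
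$$\varepsilon T\ge\mathbb ER(T)\ge\mathbb E\sum_t\big(\bar r(x^*)-\bar r(x_t)\big)\ge\nu T\Pr(\text{no solution is played}).$$
The error probability is at most $1/10$.

The tables have $n=O(N)$ rows, with rational entries of $O(\log N)$ bits, and $n/\varepsilon=O(N^{13})$. A learner of cost $O((n/\varepsilon)^e)$ therefore solves $\mathrm{LIN}_k$ in time $(N+N^{13e})\,\mathrm{polylog}\,N$. Lemma 5 gives $e\ge c_1k/13$. ∎

### B.4 Completing the proofs

Theorem 2 follows by applying Lemma 7 to the three junctions in Lemma 6.

For Theorem 3, statement 1 implies statement 2 by Theorem 1, with the tabular kernel and $\delta=1/(3T)$. Statement 2 implies statement 3 by taking $T=\mathrm{poly}(n/\varepsilon)$. Statement 3 implies statement 1 by Theorem 2(a) and (b).

Finally, for fixed $q$, the tabular regret in Theorem 1 is $\tilde O(n^2\sqrt T)$. So $T=\tilde O(n^4/\varepsilon^2)$ rounds suffice, and
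$$e_q(\mathcal G)\le(\kappa+1)q^{O(\lambda+1)}.$$
For bounded $\lambda$, this matches Theorem 2(a). ∎

## C Proof of Theorem 4

The lower bound follows from Theorem 2(a) by setting all but one reward term to zero. We prove the upper bound.

Write $\mathrm{An}(\cdot)$ for ancestors. Let $Q_v$ be the quantity $Q$ for the subdiagram on $\mathrm{An}(v)$ with reward $y_v$, and put $\mathrm{UCB}=1-|\mathcal Y|^{-1}\sum_vQ_v$. Lemma 1 holds term by term. We keep the epochs and replace multiplicative weights by following the perturbed leader.

**The online step.** Encode interventions as one-hot vectors in $\{0,1\}^D$, with $D\le mK$. Payoffs in $[0,1]$ are then 1-Lipschitz in the $\ell_1$ norm. We use the following case of Suggala and Netrapalli (2020, Theorem 1). In each round, draw a fresh vector $\xi$ of independent exponential variables with mean $\sqrt{DT}$. Play a maximizer, within $T^{-1/2}$, of the total past payoff plus $\langle\xi,a\rangle$. On every fixed sequence of at most $T$ payoff functions, the expected regret is $\mathrm{poly}(D)\sqrt T$.

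This inequality concerns the sampling distributions and holds for every sequence. It therefore applies to the sequence realized in each epoch and replaces (3). The rest of Appendix A.4 is unchanged. A failure probability of $1/T$ per maximization adds only a constant.

It remains to maximize, to inverse-polynomial accuracy,
$$\Lambda(a)=\langle\xi,a\rangle-\frac1{|\mathcal Y|}\sum_t\sum_{v\in\mathcal Y}Q_v(a,a_t'),$$
where $t$ runs over the earlier rounds of the epoch.

**A short signature for $\Lambda$.** Use the splitting in Lemma 2. For a cluster $C$, let $S$ separate it from $I\setminus C$, with $|S|\le w$. Let $L$ be the set of nodes reachable from $C\setminus S$ in $M-S$, and put $L'=V\setminus(L\cup S)$.

The sets $Z=S\cap\mathrm{An}(v)$, for $v\in\mathcal Y$, take at most $2^w$ values. For each value, fix a minimum separator $S_Z$ between the targets and the blanket in the subdiagram on $\mathrm{An}(Z)$. Since $\mathrm{An}(Z)\subseteq\mathrm{An}(v)$, we have $|S_Z|\le\bar\kappa$. Let $g$ denote the agent's actions on $S\cup\bigcup_ZS_Z$, a set of bounded size.

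Suppose $v\notin L$, and let $Z=S\cap\mathrm{An}(v)$. If $i\in\mathrm{An}(v)$ and $\mathrm{fa}_i$ meets $L$, then $i\in L\cup S$. A directed path from $i$ to $v$ then meets $S$, so $i\in\mathrm{An}(Z)$.

Consequently, in the subdiagram on $\mathrm{An}(v)$, a path that starts in $C$ and avoids $Z$ touches only families of nodes in $\mathrm{An}(Z)$. This has two consequences. First, $Z\cup S_Z$ separates $C$ from the other targets and from the blanket in that subdiagram. Second, the set of factors entering the signature depends on $v$ only through $Z$.

Apply (1) with this separator, keeping $1-y_v$ in the second vector. We obtain
$$Q_v(a,a')=\big\langle\phi_Z(a_C,g),\ \psi_v(a_{I\setminus C},g,a')\big\rangle.$$
For $v\in L$, exchange $(C,L)$ with $(I\setminus C,L')$ to obtain
$$Q_v(a,a')=\big\langle\psi_v'(a_C,g,a'),\ \phi_Z'(a_{I\setminus C},g)\big\rangle.$$

Now sum over $t$, and over the rewards on each side that share the same $Z$. This writes $\Lambda$ as the inner product of a vector depending on $(a_C,g)$ and a vector depending on $(a_{I\setminus C},g)$. The first consists of:

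- the vectors $\phi_Z$;
- for each $Z$, the sum of $\psi_v'(a_C,g,a_t')$ over $t$ and over the corresponding $v\in L$;
- the perturbation on $C$, and the constant one.

Its dimension is at most $2^{w+1}q^{w+\bar\kappa}+2$, which is bounded. With probability at least $1-1/(2T)$, all entries of both vectors are polynomially bounded. The entries of the first can be estimated by simulation.

Run Algorithm 2 with this vector as the signature, this $g$, and a sufficiently fine inverse-polynomial grid. Every list has polynomial size. The replacement argument of Lemma 4 shows that the final list contains a maximizer of $\Lambda$ within $T^{-1/2}/3$. Estimate $\Lambda$ on that list to the same accuracy, and return the best member. ∎
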